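\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[One-sided amplitude model]{The global landscape of phase retrieval for arbitrary frames: a one-sided amplitude model and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase retrieval asks for a real or complex signal $x$ given the magnitudes $y_j=|a_j^*x|$, $j=1,\ldots,m$. We give a deterministic, dimension-free criterion under which this problem has a loss with no spurious local minimizers, and we show that the criterion is sharp. A real unit signal is $(\eps,q)$-enclosed if every orthogonal perturbation of size $\eps$ reverses the signs of at least a fraction $q$ of the numbers $a_j^*x$; the complex definition is analogous. As $\eps\to0$, the threshold is $\eps^2\log(1/q)=1/2$ over $\R$ and $\eps^2\log(1/q)=1$ over $\C$. Below it, one explicit loss has a benign landscape for every frame and every enclosed signal. Above it, every smooth, symmetric, coercive loss built from $|a_j^*u|$, $y_j$ and $|u|$ has a spurious second-order critical point for some nearly tight frame. As applications, we obtain benign landscapes for all unit signals at once from $O(n)$ measurements with any isotropic log-concave law, from random measurements mixed with a majority of adversarial ones, and from an explicit set of polynomially many spectrogram samples.
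\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background}
Let $\F$ be $\R$ or $\C$, and put $d=\dim_\R\F\in\{1,2\}$. In phase retrieval one knows a frame $a_1,\ldots,a_m\in\F^n$, observes
\[
y_j=|a_j^*x|,\qquad j=1,\ldots,m,
\]
and wants to find $x\in\F^n$ up to a global phase. Data of this kind are produced by crystallography and diffraction imaging \cite{Shechtman}.

Convex methods either lift the problem to matrices \cite{PL} or maximize a linear function over the set $\{u:|a_j^*u|\le y_j\text{ for all }j\}$ \cite{BR,GS}. The first approach is expensive and the second needs an initial estimate. Non-convex methods such as Wirtinger Flow \cite{WF} minimize a loss in the original $n$ variables, usually from a spectral initial guess. One would like the loss to have a \emph{benign landscape}: its global minimizers are the points $\omega x$ with $|\omega|=1$, and its Hessian has a negative eigenvalue at every other critical point. A random initial guess then suffices.

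\subsection{Prior arts and connections}\label{sec:prior}
Sun, Qu and Wright \cite{SQW} showed that the intensity loss $\sum_j(|a_j^*u|^2-y_j^2)^2$ is benign with $O(n\log^3n)$ Gaussian measurements. Li, Cai and Wei \cite{LCW} reached $O(n)$ measurements by modifying the loss. Cai, Huang, Li and Wang \cite{PAM} did so for two perturbed amplitude models, the second of which is
\begin{equation}\label{eq:pam}
\frac1m\sum_{j=1}^m\Bigl(\sqrt{\beta|u|^2+|a_j^*u|^2+y_j^2}-\sqrt{\beta|u|^2+2y_j^2}\Bigr)^2,
\end{equation}
and they treated quotient intensity models in \cite{QIM}. Their work shows how much can be gained by designing the loss, and in particular by letting it depend on $|u|$. The proofs compute the expected landscape by rotation invariance and then use concentration. Finer predictions for Gaussian data appear in \cite{MBB}.

For other measurements, the strongest results we know use overparametrization, in which $u$ is replaced by a matrix with several columns. McRae \cite{M1,M2} proved deterministic inequalities for second-order critical points and deduced benign overparametrized landscapes for sub-Gaussian measurements. Cai, Jin, Wu and Xia \cite{CJWX} applied this framework to coded diffraction patterns. In rank-one matrix sensing a sharp deterministic threshold is known for the least-squares loss \cite{ZSL}. It is stated in terms of a restricted isometry property that phase retrieval measurements generally lack. This leaves the following question.

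{\em What must a frame satisfy for a well-designed loss to be benign in the original $n$ variables, and where does the design of losses stop helping?}

\subsection{Our contributions}
We answer this question in terms of the signs that the measurements discard.

\begin{definition}\label{def:enc}
Let $\eps>0$ and $0<q\le1$. A unit vector $x$ is \emph{$(\eps,q)$-enclosed} by the frame if, for every unit vector $v$ with $x^*v=0$, at least $qm$ indices $j$ satisfy
\begin{equation}\label{eq:enc}
\re\bigl(\overline{a_j^*x}\;a_j^*(x-\eps v)\bigr)<0 .
\end{equation}
\end{definition}

Over $\R$, condition \eqref{eq:enc} says that the hyperplane $a_j^\perp$ separates $x$ from $x-\eps v$. The definition involves no randomness and ignores the lengths of the $a_j$. Adding measurements can only dilute the fraction $q$.

For a unit signal we propose the \emph{one-sided amplitude model}
\begin{equation}\label{eq:loss}
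F(u)=\frac1m\sum_{j:\,y_j\ne0}\psi\Bigl(\frac{|a_j^*u|}{y_j}-1\Bigr)+\frac\Lambda4\bigl(|u|^2-1\bigr)^2,
\qquad \psi(\tau)=\tau_+^p\,e^{\alpha\tau^2}.
\end{equation}
The sum is convex and penalizes only amplitudes that exceed the data. All the non-convexity sits in the radial term.

\begin{thm}[Informal]\label{inf:1}
Let $0<\kappa<d/2$, let $\eps$ be small, and let $q=e^{-\kappa/\eps^2}$. For suitable $p,\alpha,\Lambda$, independent of $m$ and $n$, the loss \eqref{eq:loss} is benign for every frame and every $(\eps,q)$-enclosed signal.
\end{thm}

The constant $d/2$ cannot be improved by a better design.

\begin{thm}[Informal]\label{inf:2}
Let $\kappa>d/2$, let $\eps$ be small, and let $q=e^{-\kappa/\eps^2}$, $n\ge2$ and $m\ge n/q$. Every smooth, symmetric, coercive loss built from $|a_j^*u|$, $y_j$ and $|u|$ fails to be benign for some nearly tight frame and some $(\eps,q)$-enclosed signal.
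\end{thm}

The loss in Theorem \ref{inf:2} may depend on $m,n,\eps,q$, and it need not be a sum over the measurements.

Over $\R$ the case $q=1/m$ has a simple meaning. The hyperplanes $a_j^\perp$ cut the sphere into cells, as in one-bit sensing \cite{PV}, and $x$ is $(\eps,1/m)$-enclosed exactly when its closed cell lies at angle less than $\arctan\eps$ from $x$. By Theorem \ref{inf:1}, a cell radius of $(1-o(1))/\sqrt{2\log m}$ guarantees a benign landscape. By Theorem \ref{inf:2} with $q=n/m$, a radius of $(1+o(1))/\sqrt{2\log(m/n)}$ does not. So for $n=m^{o(1)}$ the critical radius is asymptotically
\[
1/\sqrt{2\log m}.
\]

Enclosure can be checked in situations far from the Gaussian one.

\begin{thm}[Informal]\label{inf:3}
The loss \eqref{eq:loss}, with $\alpha=0$, is benign for all unit signals simultaneously in each of the following cases.
\begin{enumerate}
\item With high probability, when $m\ge Cn$ measurement vectors are drawn from any isotropic log-concave law, real or complex. Many laws with no finite mean are also allowed.
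\item With high probability, when an adversary enlarges such a sample by any fixed factor, using arbitrary vectors. The constant $C$ depends polylogarithmically on that factor.
\item Deterministically, when the signal lies in the span of $n$ Hermite functions and its Gaussian-window spectrogram is sampled on an explicit set of $O(n^4\log n)$ points.
\end{enumerate}
\end{thm}

\begin{remark}
Several ingredients have predecessors. Relaxing the data to $|a_j^*u|\le y_j$ comes from \cite{BR,GS}, and maximizing $|u|$ under these constraints from \cite{DTL}. The value of small measurements was stressed in \cite{CFL}, and relative errors were used in \cite{QIM}. Testing the Hessian along the signal is standard \cite{SQW,M1}. A logarithm of the number of constraints also appears in the semidefinite approximation bound of \cite{NRT}. Our converse contrasts one random sign with a flat combination of random signs, as do the hardness reductions in \cite{KNS}.
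\end{remark}

\begin{remark}
The threshold concerns guarantees that hold for all enclosed instances; an individual instance above it may still be benign. The data are noiseless. The normalization $|x|=1$ means that the norm is known, an assumption that Remark \ref{rem:norm} removes for well-conditioned frames. Unlike \eqref{eq:pam}, our loss is not strongly convex near $x$, and we claim no rate for gradient descent.
\end{remark}

\subsection{Organization}
Section \ref{sec:up} analyzes the landscape of \eqref{eq:loss}. Section \ref{sec:low} proves the converse, and Section \ref{sec:app} contains the applications. The appendix holds four auxiliary estimates.

\subsection{Notations}
We assume $n\ge2$ and write $R=1/\eps$ and $\tau_+=\max(\tau,0)$. The Euclidean norm is $|u|$. Gradients and Hessians refer to the real inner product $\langle u,v\rangle=\re u^*v$. We put $\dist(u,x)=\min_{|\omega|=1}|u-\omega x|$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. For $y_j\ne0$ we write
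\[
r_j(u)=\frac{a_j^*u}{a_j^*x}.
\]
This is an $\F$-linear function with $r_j(x)=1$. Condition \eqref{eq:enc} says that $y_j\neq0$ and $\re r_j(v)>R$. Sums involving $r_j$ run over the indices with $y_j\ne0$.

\section{One-sided amplitude model}\label{sec:up}
In the notation above, the loss \eqref{eq:loss} is
\[
F(u)=\frac1m\sum_j\psi(|r_j(u)|-1)+\frac\Lambda4(|u|^2-1)^2 .
\]
It is $C^2$ when $p\ge3$. Its landscape is described by the following theorem.

\begin{thm}\label{thm:up}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\eps\le 1/\bigl(60\sqrt{\log(e/q)}\bigr)$;
\item[(b)] $q=e^{-\kappa/\eps^2}$, where $0<\kappa<d/2$ and $\eps\le\eps_0(\kappa)$ for a suitable $\eps_0(\kappa)>0$.
\end{enumerate}
Then there are $p\ge3$, $\alpha\ge0$ and $\Lambda,c>0$, depending only on $(\eps,q,d)$, with the following property. For every frame and every $(\eps,q)$-enclosed unit signal $x$, each $u\in\F^n$ satisfies
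\begin{equation}\label{eq:alt}
|\nabla F(u)|\ge c\min\{1,\dist(u,x)\}^{p-1}
\qquad\text{or}\qquad
\lambda_{\min}\bigl(\nabla^2F(u)\bigr)\le-c .
\end{equation}
The global minimizers are the points $\omega x$ with $|\omega|=1$, the origin is a strict local maximizer, and all other critical points have a direction of negative curvature. In case {\rm(a)} one can take $\alpha=0$.
\end{thm}

\begin{remark}
The function $F$ is coercive and definable in the real exponential field. Hence gradient descent, started in a bounded set with a small enough constant step, converges to a critical point \cite{ABS}. By \cite{Lee}, the limit has negative curvature only for a null set of starting points. So gradient descent recovers the signal from almost every starting point.
\end{remark}

We first fix the parameters. Given $p\ge3$, $0\le\alpha<d/2$ and $0<\delta\le1/8$, put
\begin{equation}\label{eq:par}
\chi(\tau)=\tau\psi'(\tau)=(p+2\alpha\tau^2)\,\tau_+^p\,e^{\alpha\tau^2},\qquad
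T=\sqrt{\frac{p+2}{d-2\alpha}},\qquad \Lambda=\frac{\chi(T)}{\delta^2}.
\end{equation}
The functions $\psi'$ and $\chi$ are nonnegative and nondecreasing. Also $\chi(k\tau)\ge k^p\chi(\tau)$ for $k\ge1$ and $\tau\ge0$. In the three lemmas below we assume
\begin{equation}\label{eq:adm}
\delta R\ge4,\qquad q\Bigl(\frac{\delta R}2-1\Bigr)^p\ge2,\qquad q\,\chi\bigl((1-4\delta)R\bigr)\ge\Lambda .
\end{equation}
These conditions are verified at the end of the section.

Since $F$ is invariant under a global phase, we may write
\[
u=tx+sv,\qquad t,s\ge0,\qquad |v|=1,\quad x^*v=0,\qquad \rho^2=|u|^2=t^2+s^2 .
\]
Then $\dist(u,x)=|u-x|$. Abbreviate $r_j=r_j(u)$ and $\tau_j=|r_j|-1$. Enclosure gives
\begin{equation}\label{eq:good}
|r_j|\ge t+Rs\qquad\text{for at least $qm$ indices $j$}.
\end{equation}
For $\lambda\ge0$ and $r_j\ne0$, the derivative of $|r_j|$ along $u-\lambda x$ is $|r_j|-\lambda\re r_j/|r_j|\ge|r_j|-\lambda$. Therefore
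\begin{equation}\label{eq:first}
\langle\nabla F(u),u-\lambda x\rangle\ge\frac1m\sum_j\psi'(\tau_j)\bigl(|r_j|-\lambda\bigr)+\Lambda(\rho^2-1)(\rho^2-\lambda t).
\end{equation}
Taking $\lambda=0$ gives
\begin{equation}\label{eq:rad}
\langle\nabla F(u),u\rangle\ge\frac1m\sum_j\chi(\tau_j)+\Lambda\rho^2(\rho^2-1).
\end{equation}

\subsection{The regime $t\ge\delta$ is fine}

\begin{lem}[Non-vanishing gradient away from the equator]\label{lem:1}
Let $t\ge\delta$ and $D=|u-x|$. Then
\[
|\nabla F(u)|\ge\min\Bigl\{\Lambda\delta^2,\ \frac{\Lambda\delta^2D}{16},\ \Bigl(\frac D2\Bigr)^{p-1}\Bigr\}.
\]
\end{lem}

\begin{proof}
We may assume $D>0$. Note that $D\le|1-t|+s$.

\underline{Case 1: $s\ge1$ or $t-1\ge s$.} In the first event $\rho^2-1\ge\delta^2$. In the second, $\rho^2-1\ge t-1\ge D/2$. In both $\rho\ge1$, so \eqref{eq:rad} gives $|\nabla F(u)|\ge\Lambda(\rho^2-1)$, which is enough.

\underline{Case 2: $1-t\ge2s/\delta$.} Here $t\le1$, $s^2\le s\le\delta(1-t)/2$ and $D\le2(1-t)$. Hence
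\[
1-\rho^2\ge t-\rho^2=t(1-t)-s^2\ge\frac{\delta(1-t)}2\ge\frac{\delta D}4 .
\]
Apply \eqref{eq:first} with $\lambda=1$. The sum is nonnegative, so $D\,|\nabla F(u)|\ge\Lambda(\delta D/4)^2$.

\underline{Case 3: $s<1$ and $-s<1-t<2s/\delta$.} These inequalities force $s>0$. Put
\[
\sigma=\frac{2s}\delta,\qquad\lambda=\frac{\rho^2}t=t+\frac{s^2}t .
\]
With this $\lambda$ the last term of \eqref{eq:first} vanishes. Since $s^2/t\le s/\delta$, we have
\[
\max(1,\lambda)\le t+\sigma,\qquad\lambda-1\le\sigma,\qquad|u-\lambda x|\le\sigma,\qquad D\le2\sigma .
\]
For an index in \eqref{eq:good}, both $\tau_j$ and $|r_j|-\lambda$ are at least $Rs-\sigma=(\delta R/2-1)\sigma$. Its summand in \eqref{eq:first} is thus at least $(\delta R/2-1)^p\chi(\sigma)$. Any other summand is negative only if $1<|r_j|<\lambda$, and it is then at least $-\chi(\sigma)$. By \eqref{eq:adm},
\[
\sigma|\nabla F(u)|\ge\Bigl(q\Bigl(\frac{\delta R}2-1\Bigr)^p-1\Bigr)\chi(\sigma)\ge\chi(\sigma)\ge\sigma^p .
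\]
This gives $|\nabla F(u)|\ge(D/2)^{p-1}$.
\end{proof}

\subsection{The regime $t\le\delta$, $\rho^2\ge1-2\delta$ is fine}

\begin{lem}[Positive radial derivative]\label{lem:2}
If $t\le\delta$ and $\rho^2\ge1-2\delta$, then $|\nabla F(u)|\ge\Lambda/2$.
\end{lem}

\begin{proof}
We have $s^2\ge1-3\delta$, and so $s\ge1-3\delta$. Since $\delta R\ge1$, the indices in \eqref{eq:good} satisfy $\tau_j\ge Rs-1\ge(1-4\delta)R$. By \eqref{eq:rad} and \eqref{eq:adm},
\[
\langle\nabla F(u),u\rangle\ge\Lambda(1-\rho^2+\rho^4)\ge\Lambda\rho^2 .
\]
Thus $|\nabla F(u)|\ge\Lambda\rho\ge\Lambda/2$.
\end{proof}

\subsection{Analysis of the regime $t\le\delta$, $\rho^2\le1-2\delta$}
The estimate in this regime holds for every frame. It is the step that requires $\alpha<d/2$: the loss must grow more slowly than the reciprocal of the standard Gaussian density on $\F$.

\begin{lem}[Negative curvature along the signal]\label{lem:3}
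If $t\le\delta$ and $\rho^2\le1-2\delta$, then
\[
\lambda_{\min}\bigl(\nabla^2F(u)\bigr)\le|\nabla F(u)|-\delta^2\Lambda .
\]
\end{lem}

\begin{proof}
For $\zeta\in\F\cong\R^d$ we have
\[
F(u+\zeta x)=\frac1m\sum_j\psi(|r_j+\zeta|-1)+\frac\Lambda4\bigl(\rho^2-1+2t\re\zeta+|\zeta|^2\bigr)^2 .
\]
The Laplacian of this function at $\zeta=0$ is at least $d\,\lambda_{\min}(\nabla^2F(u))$. It equals
\[
\frac1m\sum_{j:\,\tau_j>0}\Bigl(\psi''(\tau_j)+\frac{d-1}{1+\tau_j}\psi'(\tau_j)\Bigr)+d\Lambda(\rho^2-1)+2\Lambda t^2 .
\]
By Lemma \ref{lem:psi}, each summand is at most $d\chi(\tau_j)+d\chi(T)$. Using $\chi(T)=\delta^2\Lambda$ and then \eqref{eq:rad}, we obtain
\begin{align*}
\lambda_{\min}\bigl(\nabla^2F(u)\bigr)
&\le\frac1m\sum_j\chi(\tau_j)+\Lambda\bigl(\delta^2+\rho^2-1+2t^2\bigr)\\
&\le\langle\nabla F(u),u\rangle+\Lambda\bigl(\delta^2+2t^2-(1-\rho^2)^2\bigr).
\end{align*}
The last bracket is at most $\delta^2+2\delta^2-4\delta^2=-\delta^2$, and $|u|\le1$.
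\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem \ref{thm:up}]
We check \eqref{eq:adm} in each case and then combine the regimes.
\begin{enumerate}
\item In case (a), take $\alpha=0$, $\delta=1/8$ and $p=3+\log(1/q)$. Since $R\ge60$, we have $\delta R\ge4$ and $\delta R/2-1>e$. Hence $q(\delta R/2-1)^p\ge e^3$. Also $T\le\sqrt{5\log(e/q)}\le R/8$, so
\[
\frac{q\,\chi(R/2)}{\chi(T)}=q\Bigl(\frac R{2T}\Bigr)^p\ge q\,4^p\ge64=\delta^{-2}.
\]

\item In case (b), fix $\alpha\in(\kappa,d/2)$, and then $\delta\in(0,1/8]$ with $\alpha(1-8\delta)>\kappa$. Take $p=(d-2\alpha)\delta^2R^2-2$, so that $T=\delta R$. For large $R$ we have $p\ge3$, $\delta R\ge4$ and $p\log(\delta R/2-1)\ge\kappa R^2+\log2$. This gives the first two conditions. Since $1-4\delta\ge\delta$ and $(1-4\delta)^2-\delta^2\ge1-8\delta$, for large $R$ we also have
\[
\frac{q\,\chi((1-4\delta)R)}{\chi(T)}\ge e^{(\alpha(1-8\delta)-\kappa)R^2}\ge\delta^{-2}.
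\]

\item Lemmas \ref{lem:1} and \ref{lem:2} give the first alternative of \eqref{eq:alt} in their regimes. In the remaining regime, Lemma \ref{lem:3} shows that either $|\nabla F(u)|\ge\delta^2\Lambda/2$ or $\lambda_{\min}(\nabla^2F(u))\le-\delta^2\Lambda/2$.

\item We have $F\ge0=F(\omega x)$. By \eqref{eq:alt}, every other critical point has negative curvature and so is not a minimizer. Near the origin the sum in $F$ vanishes, so $\nabla F(0)=0$ and $\nabla^2F(0)=-\Lambda I$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Unknown norm]\label{rem:norm}
Theorem \ref{thm:up} holds for any inner product on $\F^n$. Consider the one with norm
\[
\|u\|^2=\sum_{j=1}^m|a_j^*u|^2\Big/\sum_{j=1}^my_j^2 .
\]
It is computed from the data and satisfies $\|x\|=1$. Suppose that $\sum_ja_ja_j^*$ has condition number at most $K^2$, and that $x/|x|$ is $(\eps,q)$-enclosed with $R>K$. We claim that $x$ is enclosed for the new inner product, with $R/K-1$ in place of $R$.

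By scaling, assume $|x|=1$. Let $v$ be a unit vector orthogonal to $x$ for the new inner product. Write $v=\zeta x+v'$ with $x^*v'=0$. Then $1+|\zeta|^2=\|v'\|^2\le K^2|v'|^2$. So at least $qm$ indices satisfy
\[
\re r_j(v)>\frac RK\sqrt{1+|\zeta|^2}-|\zeta|\ge\frac RK-1,
\]
as claimed. Replacing $|u|$ by $\|u\|$ in \eqref{eq:loss} therefore removes the need to know $|x|$. For nearly tight frames the constant $d/2$ is unaffected.
\end{remark}

\section{Arbitrary losses above the threshold}\label{sec:low}
We now consider all losses of the form
\begin{equation}\label{eq:gen}
F(u)=\Psi\bigl(|a_1^*u|^2,\ldots,|a_m^*u|^2,|u|^2;\,y\bigr).
\end{equation}
For each $y\in(0,\infty)^m$ we assume the following about $\Psi(\xi,s;y)$, where $(\xi,s)\in[0,\infty)^{m}\times[0,\infty)$.
\begin{enumerate}
\item[(L1)] It is continuous in $(\xi,s)$.
\item[(L2)] It tends to $+\infty$ as $s\to\infty$, uniformly over $s/2\le\frac1m\sum_j\xi_j\le2s$.
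\item[(L3)] It is differentiable at $(\xi,s)=0$, and it is unchanged when the same permutation is applied to $\xi$ and $y$.
\end{enumerate}
The intensity loss and the losses \eqref{eq:pam} and \eqref{eq:loss} belong to this class.

\begin{thm}\label{thm:low}
For every $\kappa>d/2$ there is $\eps_0(\kappa)>0$ with the following property. Let $\eps\le\eps_0(\kappa)$, $q=e^{-\kappa/\eps^2}$, $n\ge2$ and $m\ge n/q$. Let $\Psi$ satisfy {\rm(L1)--(L3)}. Then there are a frame with
\[
(1-2\eps^2)I\preceq\frac1m\sum_{j=1}^ma_ja_j^*\preceq(1+2\eps^2)I
\]
and an $(\eps,q)$-enclosed unit signal $x$ for which at least one of the following holds:
\begin{enumerate}
\item $F$ has a local minimizer $u\ne0$ with $|x^*u|\le\eps^2|u|$;
\item the origin is a critical point without negative curvature, that is, $F(u)\ge F(0)-o(|u|^2)$ as $u\to0$.
\end{enumerate}
\end{thm}

\begin{remark}
Condition (L3) is needed only to deal with the origin. It can be dropped for losses that initially decrease along every ray, such as the amplitude loss and the first model of \cite{PAM}; alternative (1) then holds. For minimization over the unit sphere, the proof below with $\rho=1$ gives alternative (1) under (L1) alone.
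\end{remark}

The idea is to start from a larger matrix, each of whose columns can play the role of the measured signal. We minimize the loss over all flat combinations of the columns, and only afterwards decide which column is the signal.

\subsection{A matrix with many candidate signals}
Throughout this section $R$ is large in terms of $\kappa$ only. Put
\[
\theta=\eps^2,\qquad N=\lceil100\,nR^8\rceil,\qquad
\N=\bigl\{w\in\F^N:\ \|w\|_\infty\le\theta,\ \bigl||w|^2-1\bigr|\le\theta\bigr\}.
\]

\begin{lem}\label{lem:B}
There is a matrix $B\in\F^{m\times N}$ with entries of modulus one such that:
\begin{enumerate}
\item $\|\frac1mB^*B-I\|\le\theta/10$;
\item for every $i\le N$ and $w\in\N$, at least $qm$ indices $j$ satisfy $\re\bigl(\overline{B_{ji}}\,(Bw)_j\bigr)>R$.
\end{enumerate}
\end{lem}

\begin{proof}
Take independent entries, uniform on $\{\pm1\}$ if $\F=\R$ and on $\{\pm1,\pm\sqrt{-1}\}$ if $\F=\C$. Fix $\kappa'\in(d/2,\kappa)$. For $w\in\N$,
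\[
\re\bigl(\overline{B_{ji}}\,(Bw)_j\bigr)=\re w_i+\sum_{l\ne i}\re\bigl(\overline{B_{ji}}B_{jl}w_l\bigr).
\]
The terms of the sum are independent, centered and bounded by $\theta$. Their total variance is $(|w|^2-|w_i|^2)/d=(1+O(\theta))/d$.

We use Kolmogorov's lower bound \cite[Lemma 8.1]{LT}. For each $\gamma>0$ there are $K_\gamma,\eta_\gamma>0$ such that, if independent centered variables $X_l$ are bounded by $\theta$ and have total variance $\sigma^2$, then
\[
\mathbb P\Bigl(\sum_lX_l>z\Bigr)\ge e^{-(1+\gamma)z^2/(2\sigma^2)}
\qquad\text{whenever }z\ge K_\gamma\sigma\text{ and }z\theta\le\eta_\gamma\sigma^2 .
\]
Take $z=R+1$ and $\gamma$ small. Since $z\theta\to0$, the event in (2) has probability at least $\bar q=e^{-\kappa'R^2}$ for each row.

For large $R$ we have $\bar q\ge2q$ and
\[
m\ge ne^{\kappa R^2}\ge CN\max\bigl\{\bar q^{-1}\log(2/\bar q),\ \theta^{-2}\bigr\}.
\]
Apply Lemma \ref{lem:vc} in dimension $N$ to the sets $S(e_i,e_i-\eps w)$. It shows that (2) holds with probability at least $0.9$. The rows of $B$ are isotropic and sub-Gaussian, so $\|\frac1mB^*B-I\|\le C\sqrt{N/m}$ with probability at least $0.9$ \cite[Theorem 4.6.1]{Ver}. This gives (1), and so a suitable $B$ exists.
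\end{proof}

\subsection{Completing a flat vector to a frame}

\begin{lem}\label{lem:W}
For every $w\in\N$ there are an index $i$ and a matrix $W\in\F^{N\times(n-1)}$ with first column $w$ such that $U=[e_i,W]\in\F^{N\times n}$ satisfies:
\begin{enumerate}
\item $\|U^*U-I\|\le\bigl||w|^2-1\bigr|+\theta^2/8$;
\item $Uu\in\N$ for every unit vector $u\in\F^n$ with $u_1=0$ or $|u_1|=\theta/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a coordinate $l$ small if $|w_l|\le\theta^2/8$. Since $|w|^2\le2$, at most $128R^8$ coordinates are not small. Let $k=\lceil4\theta^{-2}\rceil$. By the choice of $N$, we can select a small coordinate $i$ and $n-2$ disjoint blocks, each made of $2k$ further small coordinates.

Split each block into $k$ pairs. On each pair choose a vector of length $k^{-1/2}$ orthogonal to the restriction of $w$. Their sum is a unit vector supported on the block, orthogonal to $w$, with entries at most $\theta/2$ in modulus. These $n-2$ vectors are the remaining columns of $W$. The only off-diagonal entries of $U^*U$ that can be nonzero are $w_i$ and its conjugate, which proves (1).

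Let $v\in\F^{n-1}$ be a unit vector. The columns of $W$ are orthogonal, so $\bigl||Wv|^2-1\bigr|\le\theta$. The entries of $Wv$ are at most $\theta^2/8+\theta/2$ in modulus on the blocks and at most $\theta$ elsewhere. Thus $Wv\in\N$. Moreover $|(Wv)_i|\le\theta^2/8$.

Finally let $w'=\zeta e_i+\sqrt{1-\theta^2/4}\,Wv$ with $|\zeta|=\theta/2$. Then $\|w'\|_\infty\le\theta$, and
\[
\bigl||w'|^2-1\bigr|\le\Bigl(1-\frac{\theta^2}4\Bigr)\theta+2\cdot\frac\theta2\cdot\frac{\theta^2}8\le\theta .
\]
Hence $w'\in\N$.
\end{proof}

\subsection{The spurious critical point}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Fix $B$ from Lemma \ref{lem:B}.
\begin{enumerate}
\item For $w\in\N$, take $U$ from Lemma \ref{lem:W}. The \emph{frame of $w$} is the one whose rows $a_j^*$ form the matrix $BU$. Its signal is $x=e_1\in\F^n$. The frame bounds in the theorem follow from part (1) of the two lemmas. We have $a_j^*x=B_{ji}$, so the data are $y=\mathbf 1$ for every $w$. A unit vector $v$ orthogonal to $x$ has $Uv\in\N$. So $x$ is $(\eps,q)$-enclosed by Lemma \ref{lem:B}(2).

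\item On $\N\times[0,\infty)$ define
\[
g(w,\rho)=\Psi\bigl(\rho^2|(Bw)_1|^2,\ldots,\rho^2|(Bw)_m|^2,\rho^2;\,\mathbf1\bigr).
\]
The set $\N$ is compact, and $\frac12\le\frac1m|Bw|^2\le2$ on it. By (L1) and (L2), $g$ attains its minimum $g_*$ at some point $(w_*,\rho_*)$. Clearly $g_*\le\Psi(0;\mathbf1)$.

\item Suppose that $g_*<\Psi(0;\mathbf1)$, so that $\rho_*>0$. Use the frame of $w_*$, and consider the closed cone
\[
\mathcal C=\{u\in\F^n:\ |u_1|\le\theta|u|/2\}.
\]
Its interior contains $\rho_*e_2$, where $F=g_*$. If $u\ne0$ lies on its boundary, then $Uu/|u|\in\N$ by Lemma \ref{lem:W}(2). Hence
\[
F(u)=g(Uu/|u|,|u|)\ge g_* .
\]
Also $F(0)>g_*$. By (L2), $F$ attains its minimum on $\mathcal C$. If this minimum equals $g_*$, it is attained at $\rho_*e_2$. If it is smaller, it cannot be attained on the boundary. In both cases an interior point of $\mathcal C$ is a local minimizer of $F$. This is alternative (1).

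\item Suppose that $g_*=\Psi(0;\mathbf1)$. By (L3), the differential of $\Psi(\cdot\,;\mathbf1)$ at $0$ has the form $\frac\beta m\sum_j\xi_j+\lambda s$. Letting $\rho\to0$ in $g(w,\rho)\ge\Psi(0;\mathbf1)$ gives
\[
\frac\beta m|Bw|^2+\lambda\ge0\qquad\text{for all }w\in\N .
\]
Let $w_0=N^{-1/2}(1,\ldots,1)$. Both vectors $\sqrt{1\pm\theta}\,w_0$ lie in $\N$. By Lemma \ref{lem:B}(1), the two resulting values of $\frac1m|Bw|^2$ lie on opposite sides of the interval $J=[1-\theta/2,1+\theta/2]$. Therefore $\beta\sigma+\lambda\ge0$ for all $\sigma\in J$.

Now use the frame of $w_0$. Since $|w_0|=1$, part (1) of the two lemmas gives $\frac1m|BUu|^2\in J$ for every unit vector $u$. Thus
\[
F(u)-F(0)=\frac\beta m|BUu|^2+\lambda|u|^2+o(|u|^2)\ge-o(|u|^2).
\]
This is alternative (2).\qedhere
\end{enumerate}
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Random and semi-random measurements}
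Consider a random vector $a\in\F^n$ with the following property, for some $0<b\le1$.
\begin{enumerate}
\item[(A)] For every orthonormal pair $x,v$, the law of $(a^*x,a^*v)$ dominates $b$ times Lebesgue measure on the ball of radius $b$ about $0$ in $\F^2$.
\end{enumerate}
No moment, symmetry or independence of entries is assumed. Every isotropic log-concave law on $\F^n\cong\R^{dn}$ satisfies (A) with an absolute constant $b$. Indeed, its marginals of real dimension $2d\le4$ are isotropic and log-concave, so their densities are bounded below on the ball of radius $1/9$ \cite[Theorem 5.14]{LV}. The standard multivariate Cauchy law also satisfies (A) with an absolute constant, since its marginals of dimension $2d$ do not depend on $n$.

\begin{thm}\label{thm:rand}
Let $a_1,\ldots,a_{m_0}$ be independent copies of a vector satisfying {\rm(A)}. Let $m\ge m_0$ and $\ell=\log(8m/m_0)$. There are $C,c>0$, depending only on $b$, such that if
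\[
m_0\ge Cn\,\ell^{d/2}\log\ell,
\]
then the following holds with probability at least $1-\exp(-cm_0/\ell^{d/2})$. For every choice of $a_{m_0+1},\ldots,a_m$ and every unit signal $x$, the conclusion of Theorem \ref{thm:up} holds, with $\alpha=0$ and with the other parameters depending only on $b$, $d$ and $m/m_0$.

In particular, for $m=m_0$, a sample of size $m\ge Cn$ suffices with probability $1-e^{-cm}$.
\end{thm}

\begin{proof}
Let $\eps\le1$, and consider the set of $(X,Y)\in\F^2$ with
\[
0<|X|<\eps b/8,\qquad b/4\le|Y|\le b/2,\qquad|\arg(Y/X)|\le\pi/3 .
\]
It lies in the ball of radius $b$, it has volume at least $cb^{2d}\eps^d$, and $\re(Y/X)>1/\eps$ on it. So for each orthonormal pair $x,v$, the event \eqref{eq:enc} has probability at least $q_0=c_0\eps^d$, where $c_0=c_0(b)\le1$.

Take $\eps=c_1/\sqrt\ell$ and $q=q_0m_0/(2m)$. Then
\[
\eps^2\log(e/q)\le c_1^2\bigl(3+\log(1/c_0)+2\log(1/c_1)\bigr)\le1/3600
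\]
if $c_1=c_1(b)$ is small enough. By Lemma \ref{lem:vc}, with the stated probability, every orthonormal pair satisfies \eqref{eq:enc} for at least $q_0m_0/2=qm$ of the first $m_0$ indices. Thus every unit signal is $(\eps,q)$-enclosed, whatever the other vectors are. Theorem \ref{thm:up}(a) applies.
\end{proof}

\begin{remark}
For an isotropic log-concave sample with $m\ge Cn$, the matrix $\sum_ja_ja_j^*$ has condition number at most $4$ with probability $1-e^{-c\sqrt n}$ \cite{ALPT}. On that event, Remark \ref{rem:norm} with a smaller $c_1$ gives the result for signals of unknown norm.

The additional vectors in Theorem \ref{thm:rand} may depend on the sample and on $x$. In matrix completion, such additions can create spurious minimizers, which Cheng and Ge \cite{CG} remove by a reweighting step. No preprocessing is needed here.
\end{remark}

\begin{remark}
Enclosure does not require a spectral initializer to be informative. Let $a=(\sigma,\eta g/\eps)\in\R^n$, where $\sigma$ is a random sign, $\eta$ is Bernoulli with mean $\eps^2$, and $g$ is standard Gaussian, all independent. For $x=e_1$ we have $y=1$ and $\mathbb E\,aa^*=I$. So $\mathbb E\,\mathcal T(y)aa^*$ is a multiple of the identity for every function $\mathcal T$. Yet \eqref{eq:enc} has probability $\eps^2\,\mathbb P(g_1>1)$ for every $v$. For a small fixed $\eps$, Lemma \ref{lem:vc} and Theorem \ref{thm:up}(a) give a benign landscape from $O(n)$ samples.
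\end{remark}

\subsection{Spectrogram measurements}
Identify $u=(u_0,\ldots,u_{n-1})\in\C^n$ with the corresponding combination of the first $n$ Hermite functions. In suitable complex coordinates on the time--frequency plane, its short-time Fourier transform with Gaussian window has modulus $|a_z^*u|$, where
\[
a_z^*u=e^{-|z|^2/2}P_u(z),\qquad P_u(z)=\sum_{k=0}^{n-1}u_k\frac{z^k}{\sqrt{k!}};
\]
see \cite[Section 3.4]{Gro}. We give polynomials the Fock norm $\|P_u\|=|u|$. For $0<h<1$ let
\[
Z_h=\bigcup_{l\ge0}\bigl\{z\in4^lh\,\mathbb Z[i]:\ |z|\le2^{l+2}\sqrt n\bigr\}.
\]
The $l$-th set has at most $Cn/(4^lh^2)$ nonzero points, so $\#Z_h\le Cn/h^2$.

\begin{thm}\label{thm:gabor}
Let $\eps=480\,n^{3/2}h\le1$ and $m=\#Z_h$. Every unit vector in $\C^n$ is $(\eps,1/m)$-enclosed by the frame $\{a_z:z\in Z_h\}$.

Consequently, if $h=c\,n^{-3/2}(\log n)^{-1/2}$ with a small absolute constant $c$, then $m=O(n^4\log n)$ and the conclusion of Theorem \ref{thm:up} holds, with $\alpha=0$, for every unit signal.
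\end{thm}

\begin{remark}
No signal is excluded, although Gabor phase retrieval is severely ill-posed \cite{AG}. The loss measures relative errors, so the theorem does not assert stability under additive noise. We have not tried to optimize the number of samples.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:gabor}]
Fix an orthonormal pair $x,v$, and put $P=P_v$ and $Q=P_x$. We must find $z\in Z_h$ with $Q(z)\ne0$ and $\re(P(z)/Q(z))>R$.
\begin{enumerate}
\item \emph{The set $Z_h$ meets every open disc with center $z$ and radius $h(1+|z|^2/n)$.} Let $l\ge0$ be minimal with $|z|\le2^{l+1}\sqrt n$. Then $4^l\le1+|z|^2/n$. A point of $4^lh\,\mathbb Z[i]$ nearest to $z$ is within $4^lh/\sqrt2$ of $z$. It is no farther from $z$ than the origin is, so its modulus is at most $2|z|$. Hence it lies in $Z_h$.

\item \emph{Holomorphic roots.} Write $P=GP_1$ and $Q=GQ_1$ with $P_1,Q_1$ coprime. The rational function $f=P_1/Q_1$ has some degree $k\ge1$, and $k+\deg G\le n-1$. Call $w\in\C$ exceptional if it is a critical value of $f$, the value $f(\infty)$, or the value of $f$ at a zero of $G$. There are at most $(2k-2)+1+\deg G<2n$ exceptional values.

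The square $\{R<\re w<2R,\ 0<\operatorname{Im}w<R\}$ contains $2n$ disjoint open discs of radius $R/(4\sqrt n)$. One of them, say $\Delta$ with center $w_0$, contains no exceptional value. For $w\in\Delta$, the polynomial $P_1-wQ_1$ has degree $k$ and simple roots. Therefore
\[
P(z)-wQ(z)=\lambda(w)\,G(z)\prod_{j=1}^k\bigl(z-z_j(w)\bigr),
\]
where $\lambda$ and the $z_j$ are holomorphic on $\Delta$ and $\lambda$ does not vanish. Since $f(z_j(w))=w$, each $z_j$ is injective. On $z_j(\Delta)$ we have $Q\ne0$ and $\re(P/Q)>R$.

\item \emph{Some root moves quickly.} Put $S=P-w_0Q$ and $\zeta_j=z_j(w_0)$. Differentiating at $w_0$ gives
\[
Q=-\frac{\lambda'(w_0)}{\lambda(w_0)}\,S+\sum_{j=1}^kz_j'(w_0)\,\frac S{z-\zeta_j}.
\]
As $P,Q$ are orthonormal, $\|S\|^2=1+|w_0|^2\le6R^2$, and the distance from $Q$ to the line $\C S$ is $1/\|S\|$. By Lemma \ref{lem:fock},
\[
\frac1{\|S\|}\le\sum_{j=1}^k|z_j'(w_0)|\,\frac{5\|S\|}{1+|\zeta_j|^2/n}.
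\]
So for some $j$ we have $|z_j'(w_0)|\ge(1+|\zeta_j|^2/n)/(30nR^2)$.

\item \emph{Conclusion.} By Koebe's one-quarter theorem, $z_j(\Delta)$ contains the open disc with center $\zeta_j$ and radius
\[
\frac14\cdot\frac R{4\sqrt n}\cdot\frac{1+|\zeta_j|^2/n}{30nR^2}=h\Bigl(1+\frac{|\zeta_j|^2}n\Bigr).
\]
By step (1) this disc meets $Z_h$, which proves enclosure. For the stated choice of $h$ we have $\eps^2\log(em)\le Cc^2\log(e/c)$. This is at most $1/3600$ for small $c$, so Theorem \ref{thm:up}(a) applies.\qedhere
\end{enumerate}
\end{proof}

\appendix
\section{Auxiliary estimates for Section \ref{sec:up}}

\begin{lem}\label{lem:ratio}
For $\tau>0$ we have $\psi''(\tau)\le\bigl((p+1)/\tau+2\alpha\tau\bigr)\psi'(\tau)$, and $\psi'(\tau)/\tau$ is increasing.
\end{lem}

\begin{proof}
Write $\psi'(\tau)=(p\tau^{p-1}+2\alpha\tau^{p+1})e^{\alpha\tau^2}$. The logarithmic derivative of the first factor is at most $(p+1)/\tau$, and that of the second is $2\alpha\tau$. The monotonicity follows from $p\ge3$.
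\end{proof}

\begin{lem}\label{lem:psi}
With the notation \eqref{eq:par}, for all $\tau>0$,
\[
\psi''(\tau)+\frac{d-1}{1+\tau}\,\psi'(\tau)\le d\chi(\tau)+d\chi(T).
\]
\end{lem}

\begin{proof}
Use Lemma \ref{lem:ratio} and $(d-1)/(1+\tau)\le1/\tau$. The left side minus $d\chi(\tau)$ is then at most
\[
\bigl(p+2-(d-2\alpha)\tau^2\bigr)\frac{\psi'(\tau)}\tau .
\]
This is nonpositive for $\tau\ge T$. For $\tau\le T$ it is at most $(p+2)\psi'(T)/T=(d-2\alpha)\chi(T)$.
\end{proof}

\section{Technical estimates for Sections \ref{sec:low} and \ref{sec:app}}

\begin{lem}\label{lem:vc}
For $x,w\in\F^n$ let $S(x,w)=\{a\in\F^n:\re(\overline{a^*x}\,a^*w)<0\}$. Let $\mu_m$ be the empirical measure of $m$ independent samples from any law $\mu$ on $\F^n$. Suppose that $0<q\le1$ and $m\ge Cnq^{-1}\log(2/q)$. Then, with probability at least $1-e^{-mq/32}$, every set $S=S(x,w)$ with $\mu(S)\ge q$ satisfies $\mu_m(S)\ge q/2$.
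\end{lem}

\begin{proof}
For fixed $a$, membership in $S(x,w)$ is decided by the sign of a quadratic polynomial in the $2dn\le4n$ real coordinates of $(x,w)$. By Warren's bound on sign patterns \cite{War}, these sets cut out at most $\Pi=(Cm/n)^{4n}$ subsets of any $2m$ points. The relative Vapnik--Chervonenkis inequality \cite{AS} states that
\[
\mathbb P\Bigl(\sup_{S:\,\mu(S)>0}\frac{\mu(S)-\mu_m(S)}{\sqrt{\mu(S)}}>\eta\Bigr)\le4\,\Pi\,e^{-m\eta^2/4}.
\]
Take $\eta=\sqrt q/2$. The assumption on $m$ makes the right side at most $e^{-mq/32}$. Outside this event, $\mu(S)\ge q$ implies $\mu_m(S)\ge\mu(S)-\frac12\sqrt{q\mu(S)}\ge q/2$.
\end{proof}

\begin{lem}\label{lem:fock}
Let $S\ne0$ be a polynomial of degree less than $n$ with $S(\zeta)=0$, and let $H=S/(z-\zeta)$. In the Fock norm, the distance from $H$ to $\C S$ is at most $5\|S\|/(1+|\zeta|^2/n)$.
\end{lem}

\begin{proof}
Let $M$ be multiplication by $z-\zeta$. Its adjoint on polynomials is $\partial_z-\bar\zeta$, so $M^*M-MM^*=I$. Thus $\|S\|=\|MH\|\ge\|H\|$. This proves the claim when $|\zeta|\le2\sqrt n$.

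Now let $|\zeta|>2\sqrt n$. The monomials $z^k/\sqrt{k!}$ are orthonormal and $\deg H\le n-2$, so $\|zH\|\le\sqrt n\,\|H\|$. Hence $\|S\|\ge|\zeta|\,\|H\|/2$, and
\[
\Bigl\|H+\frac S\zeta\Bigr\|=\frac{\|zH\|}{|\zeta|}\le\frac{2\sqrt n}{|\zeta|^2}\,\|S\|\le\frac{5\|S\|}{1+|\zeta|^2/n}.\qedhere
\]
\end{proof}

\end{document}
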